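# Short proofs for a second-order system with Hessian-driven damping; well-posedness and asymptotic behaviour

Claude

*Autonomous unpublished manuscript*

**Abstract.** Attouch, Maingé and Redont studied the equation $\ddot u+\alpha\dot u+\beta\nabla^2\Phi(u)\dot u+\nabla\Phi(u)+\nabla\Psi(u)=0$ in a Hilbert space through a first-order system. We give short, self-contained proofs of their two main theorems, the gradients of smooth potentials being assumed Lipschitz on bounded sets. The first theorem gives existence, uniqueness and convergence of the Moreau-Yosida approximations when the damping potential is convex and lower semicontinuous and both potentials are bounded below. One differential inequality covers all initial data in the closure of the domain, and no semigroup theory is used. The assertion about velocities needs the limit velocity to be square integrable. We determine when this holds, and then obtain strong convergence. The second theorem concerns smooth potentials with $\Phi$ and $\Phi+\Psi$ convex, $\Phi+\Psi$ bounded below and $\alpha,\beta>0$. One Lyapunov inequality gives convergence of the values and, if minimizers exist, the rate $o(1/t)$. It also gives weak convergence to a minimizer under each of the three additional conditions of the original theorem.

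**Key words:** Dissipative systems; Hessian-driven damping; Lyapunov functions; Moreau-Yosida approximation; nonsmooth potentials; weak convergence.

**AMS Subject Classification:** 34G25, 34D05, 47J35, 90C25.

## 1 Introduction

Let $\mathcal H$ be a real Hilbert space, with scalar product $\langle\cdot,\cdot\rangle$ and norm $|\cdot|$. Given a convex potential $\Phi$ and a second potential $\Psi$ on $\mathcal H$, Attouch, Maingé and Redont [5] investigated the equation

$$\ddot u+\alpha\dot u+\beta\nabla^2\Phi(u)\dot u+\nabla\Phi(u)+\nabla\Psi(u)=0. \tag{1.1}$$

Setting $b=1/\beta$, $a=\alpha-b$ and absorbing the factor $\beta$ into the potentials, they rewrite it as

$$\begin{cases}\dot u+\nabla\Phi(u)+au+by=0,\\ \dot y-\nabla\Psi(u)+au+by=0.\end{cases} \tag{1.2}$$

Here $\nabla\Phi$ may be replaced by the subdifferential of a nonsmooth convex function $\phi$, which leads to their model of inelastic shocks.

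Two results are presented in [5] as main results: Theorem 4.1, on the well-posedness of the nonsmooth system, and Theorem 7.1, on the asymptotic behaviour of the smooth one. We prove both, as Theorems 3.1 and 4.1 below, without using any result of [5].

*Well-posedness.* The difficulty is that $\nabla\Psi$ is Lipschitz only on bounded sets, while the energy may be infinite at $t=0$. The proof in [5] has two stages:

- for $u(0)\in\operatorname{dom}\partial\phi$, it passes to the limit in the Moreau-Yosida approximation, using the minimal section of $\partial\phi$ and the maximal monotone extension of $\partial\phi$ to $L^2(0,T;\mathcal H)$;
- for general data, it performs a second approximation and invokes Brézis's theorem that weak solutions of subdifferential flows are strong [7, Theorem 3.6].

We show that a single time-weighted function controls the approximate solutions for all data (Lemma 3.1). One passage to the limit, by Fatou's lemma, then suffices. The second stage and the three tools just named are no longer needed.

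*Asymptotic behaviour.* In [5], convergence of the energy, boundedness and rates are obtained by separate arguments, and weak convergence rests on three different expansions of an auxiliary sequence. Here the first three properties are read off one inequality, (4.3). Weak convergence follows because the difference of two of the Lyapunov functions is affine in $u-y$.

Two points about the statements should be noted.

- Theorem 4.1 of [5] asserts that the approximate velocities converge weakly to $\dot u$ in $L^2(0,T;\mathcal H)$. This presupposes $\dot u\in L^2(0,T;\mathcal H)$, which is false when $\phi(u(0))=+\infty$ (Remark 3.1). In every other case we prove the assertion, with strong convergence.
- The abstract of [5] announces weak convergence without conditions (i1)-(i3) of Section 4, but Theorem 7.1 there assumes one of them. So do we.

We know of no other proof of either theorem in this generality. The later existence result [4, Theorem 2] (see also [6]) concerns an affine perturbation of $\partial\phi$ and data in $\operatorname{dom}\phi$, and it quotes [7, Proposition 3.12]. The cases $\Phi=0$ and $\Psi=0$ of (1.1) were studied in [1] and [2], and a short Lyapunov analysis of the former is given in [3, Section 2].

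Our ingredients have the following origins. The energy and the approximation scheme are those of [5], and the comparison of two Yosida approximations is the classical one [7, Theorem 3.1]. The time weights in Lemma 3.1 and the integrated variational inequality come from the theory of convex gradient flows [7, 9]. The strong convergence of velocities uses an idea of Crandall and Pazy [8]. Up to a factor, the Lyapunov function of Section 4 appears in [5, Section 7.3], where it serves only for exponential decay towards a unique minimizer, and in [3] when $\Phi=0$. The final comparison of cluster points is a variant of Opial's argument [10].

## 2 Smooth potentials and the energy inequality

Consider (1.2) with $u(0)=u_0$, $y(0)=y_0$, under the following conditions:

**(CP)** $b\ge0$ and $\alpha:=a+b\ge0$;

**(A1)** $\Psi:\mathcal H\to\mathbb R$ is differentiable and $\nabla\Psi$ is Lipschitz on bounded sets;

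**(A2)** $\Phi:\mathcal H\to\mathbb R$ is convex and has the same regularity;

**(A3)** $\Theta:=\Phi+\Psi$ has a finite infimum.

Put

$$h=\Phi+\frac\alpha2|\cdot|^2,\qquad z=b(u-y),\qquad E=\frac12|\dot u|^2+b\,\Theta(u).$$

The first equation of (1.2) and the difference of the two equations give

$$\dot u+\nabla h(u)=z,\qquad \dot z=-b\nabla\Theta(u). \tag{2.1}$$

Since $\Phi$ is convex,

$$\langle\nabla h(p)-\nabla h(q),p-q\rangle\ge\alpha|p-q|^2\qquad(p,q\in\mathcal H). \tag{2.2}$$

**Lemma 2.1** *Assume* (CP) *and* (A1)-(A3). *For every $(u_0,y_0)\in\mathcal H^2$, system* (1.2) *has a unique $C^1$ solution on $[0,+\infty[$. Its energy $E$ is locally Lipschitz, and*

$$\dot E\le-\alpha|\dot u|^2\quad\text{a.e.} \tag{2.3}$$

**Proof:** Take the maximal solution given by the Cauchy-Lipschitz theorem. The curves $\nabla h(u)$ and $\dot u=z-\nabla h(u)$ are locally Lipschitz, hence differentiable a.e. By (2.1), and by (2.2) applied to difference quotients,

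$$\dot E=\langle\ddot u+b\nabla\Theta(u),\dot u\rangle=-\Big\langle\frac{d}{dt}\nabla h(u),\dot u\Big\rangle\le-\alpha|\dot u|^2 .$$

By (A3), $\dot u$ is therefore bounded. If the maximal interval were bounded, $u$ and $\dot y=\dot u+\nabla\Theta(u)$ would be bounded on it too. Then $(u,y)$ would have a limit at its endpoint and could be continued, a contradiction. •

## 3 A nonsmooth damping potential

### 3.1 Strong solutions and the approximate system

In this section we assume (CP), (A1) and

**(B1)** $\phi:\mathcal H\to\mathbb R\cup\{+\infty\}$ is proper, convex and lower semicontinuous;

**(B2)** $\phi$ and $\Psi$ are bounded below;

**(B3)** $u_0\in\overline{\operatorname{dom}\partial\phi}$ and $y_0\in\mathcal H$.

After adding constants, we may suppose $\phi\ge0$ and $\Psi\ge0$. A *strong solution* of

$$\begin{cases}\dot u+\partial\phi(u)+au+by\ni0&\text{for a.e. }t>0,\\ \dot y-\nabla\Psi(u)+au+by=0&\text{for all }t>0,\\ u(0)=u_0,\quad y(0)=y_0\end{cases} \tag{3.1}$$

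is a solution $Z=(u,y)$ which is continuous on $[0,+\infty[$ and locally absolutely continuous on $]0,+\infty[$.

For $\lambda>0$ let $\phi_\lambda(x)=\inf_v\{\phi(v)+\frac1{2\lambda}|x-v|^2\}$. We use only the basic properties of this regularization [7, Chapter 2]: $\phi_\lambda$ is convex and differentiable, $\nabla\phi_\lambda$ is Lipschitz, $\phi_\lambda\uparrow\phi$ as $\lambda\downarrow0$, and

$$\xi=\nabla\phi_\lambda(x)\ \Longrightarrow\ \xi\in\partial\phi(x-\lambda\xi)\ \text{ and }\ 0\le\phi(x-\lambda\xi)\le\phi_\lambda(x). \tag{3.2}$$

Let $Z_\lambda=(u_\lambda,y_\lambda)$ be the solution of (1.2) with $\Phi=\phi_\lambda$ and initial value $(u_0,y_0)$. By Lemma 2.1 it is global, and its energy $E_\lambda=\frac12|\dot u_\lambda|^2+b(\phi_\lambda+\Psi)(u_\lambda)$ is nonincreasing. Write

$$\xi_\lambda=\nabla\phi_\lambda(u_\lambda),\qquad w_\lambda=au_\lambda+by_\lambda,\qquad \mathcal D(u,y)=\big(au+by,\ au+by-\nabla\Psi(u)\big).$$

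The map $\mathcal D$ is Lipschitz on bounded sets, and

$$\dot Z_\lambda+(\xi_\lambda,0)+\mathcal D(Z_\lambda)=0;\qquad\text{in particular } \xi_\lambda=-\dot u_\lambda-w_\lambda. \tag{3.3}$$

Since $\phi_\lambda$ is convex and $\phi_\lambda\le\phi$,

$$\phi_\lambda(u_\lambda)\le\phi(v)+\langle\xi_\lambda,u_\lambda-v\rangle\qquad(v\in\operatorname{dom}\phi). \tag{3.4}$$

### 3.2 An estimate valid for all initial data

**Lemma 3.1** *Under the assumptions of Section 3.1:*

**a.** *For each $\varepsilon\in\,]0,1]$ there is $\delta>0$ such that $|Z_\lambda-Z_\mu|\le2\varepsilon$ on $[0,\delta]$ for all $\lambda,\mu>0$.*

**b.** *For $0<s<T$, the functions $Z_\lambda$ are bounded on $[0,T]$, and $\dot Z_\lambda$, $\xi_\lambda$ are bounded on $[s,T]$, uniformly in $\lambda$.*

**Proof:** Choose $v\in\operatorname{dom}\phi$ with $|v-u_0|\le\varepsilon/2$, set $V=(v,y_0)$, and consider the sum of three nonnegative terms

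$$P(t)=|Z_\lambda-V|^2+t\,\phi_\lambda(u_\lambda)+\frac{t^2}2E_\lambda .$$

By (3.3), (3.4) and $\dot E_\lambda\le0$, we have almost everywhere

$$\begin{aligned}
\frac d{dt}|Z_\lambda-V|^2&\le2\phi(v)-2\phi_\lambda(u_\lambda)+2|\mathcal D(Z_\lambda)|\,|Z_\lambda-V|,\\
\frac d{dt}\big(t\,\phi_\lambda(u_\lambda)\big)&=\phi_\lambda(u_\lambda)-t\langle\dot u_\lambda+w_\lambda,\dot u_\lambda\rangle\le\phi_\lambda(u_\lambda)-\frac t2|\dot u_\lambda|^2+\frac t2|w_\lambda|^2,\\
\frac d{dt}\Big(\frac{t^2}2E_\lambda\Big)&\le\frac t2|\dot u_\lambda|^2+tb\,\phi_\lambda(u_\lambda)+tb\,\Psi(u_\lambda).
\end{aligned}$$

In the sum the velocities cancel, and $\phi_\lambda(u_\lambda)$ has coefficient $tb-1$. Hence, for $t\le1/(1+b)$,

$$\dot P\le2\phi(v)+2|\mathcal D(Z_\lambda)|\,|Z_\lambda-V|+\tfrac12|w_\lambda|^2+\Psi(u_\lambda).$$

As long as $P\le1$, the point $Z_\lambda$ lies in the unit ball around $V$, so the right side is at most a constant $C$ independent of $\lambda$. Choose $0<\delta\le1/(1+b)$ with $C\delta\le\varepsilon^2/2$. Since $P(0)\le\varepsilon^2/4$, there can be no first time in $[0,\delta]$ at which $P=\varepsilon^2$. Thus $P<\varepsilon^2$ on $[0,\delta]$ for every $\lambda$, which proves **a**.

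Now take $\varepsilon=1$. Then $E_\lambda(t)\le2/t^2$ on $]0,\delta]$. As $E_\lambda$ is nonincreasing,

$$|\dot u_\lambda(t)|\le\frac{2}{\min(t,\delta)}\qquad(t>0).$$

Together with $|u_\lambda-v|\le1$ on $[0,\delta]$, this bounds $u_\lambda$ on $[0,T]$. The linear equation $\dot y_\lambda+by_\lambda=\nabla\Psi(u_\lambda)-au_\lambda$ then bounds $y_\lambda$ and $\dot y_\lambda$ on $[0,T]$. Finally, (3.3) bounds $\xi_\lambda$ on $[s,T]$. •

### 3.3 Existence, uniqueness and approximation

**Theorem 3.1** *Assume* (CP), (A1) *and* (B1)-(B3). *Then* (3.1) *has exactly one strong solution $(u,y)$. For every $T>0$, as $\lambda\to0$:*

- *$(u_\lambda,y_\lambda)\to(u,y)$ uniformly on $[0,T]$;*
- *$\dot u_\lambda\rightharpoonup\dot u$ weakly in $L^2(s,T;\mathcal H)$ for every $s\in\,]0,T[$;*
- *if $\dot u\in L^2(0,T;\mathcal H)$, then $\dot u_\lambda\to\dot u$ strongly in $L^2(0,T;\mathcal H)$.*

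**Proof:** Fix $T>0$. Let $L$ be a Lipschitz constant of $\mathcal D$ on a ball containing, up to time $T$, all the curves to be compared. By Lemma 3.1 it can be chosen independently of $\lambda$ and $\mu$. By (3.2) and the monotonicity of $\partial\phi$,

$$\langle\xi_\lambda-\xi_\mu,u_\lambda-u_\mu\rangle\ge\langle\xi_\lambda-\xi_\mu,\lambda\xi_\lambda-\mu\xi_\mu\rangle .$$

Therefore (3.3) gives, a.e. on $]0,T[$,

$$\frac d{dt}\Big(e^{-2Lt}|Z_\lambda-Z_\mu|^2\Big)\le-2e^{-2Lt}\langle\xi_\lambda-\xi_\mu,\lambda\xi_\lambda-\mu\xi_\mu\rangle. \tag{3.5}$$

A strong solution also satisfies (3.3) a.e., with $w=au+by$ and $\xi=-\dot u-w\in\partial\phi(u)$. So either curve in (3.5) may be replaced by a strong solution, its parameter being set to $0$.

*(Uniqueness):* For two strong solutions the right side of (3.5) vanishes. They are continuous and agree at $t=0$, so they coincide.

*(Uniform convergence):* Take $\varepsilon$ and $\delta<T$ as in Lemma 3.1. On $[0,\delta]$ we have $|Z_\lambda-Z_\mu|\le2\varepsilon$, and on $[\delta,T]$ the right side of (3.5) is $O(\lambda+\mu)$. Hence

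$$\limsup_{\lambda,\mu\to0}\ \sup_{[0,T]}|Z_\lambda-Z_\mu|\le2\varepsilon e^{LT}.$$

Since $\varepsilon$ and $T$ are arbitrary, $Z_\lambda$ converges uniformly on bounded intervals to a continuous curve $Z=(u,y)$ with $Z(0)=(u_0,y_0)$. By Lemma 3.1, $Z$ is locally Lipschitz on $]0,+\infty[$.

*(Existence):* The derivatives $\dot y_\lambda=\nabla\Psi(u_\lambda)-w_\lambda$ converge uniformly on bounded intervals, which gives the second equation of (3.1). For the inclusion, let $v\in\operatorname{dom}\phi$. By (3.2)-(3.4),

$$\phi(u_\lambda-\lambda\xi_\lambda)+\frac12\frac d{dt}|u_\lambda-v|^2+\langle w_\lambda,u_\lambda-v\rangle\le\phi(v).$$

Average over $[s,t]$, where $0<s<t$. On this interval $u_\lambda-\lambda\xi_\lambda\to u$ by Lemma 3.1. Fatou's lemma and the lower semicontinuity of $\phi$ give

$$\frac1{t-s}\int_s^t\big(\phi(u)+\langle w,u-v\rangle\big)\,d\tau+\frac{|u(t)-v|^2-|u(s)-v|^2}{2(t-s)}\le\phi(v).$$

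Let $s$ be a point of differentiability of $u$, and let $t\downarrow s$. By lower semicontinuity again,

$$\phi(u(s))+\langle\dot u(s)+w(s),u(s)-v\rangle\le\phi(v).$$

As $v$ is arbitrary, $-\dot u(s)-w(s)\in\partial\phi(u(s))$. So $Z$ is a strong solution.

*(Velocities):* The integral of $\dot u_\lambda$ over any compact subinterval of $]0,T]$ converges to that of $\dot u$. By density of step functions, $\dot u_\lambda\rightharpoonup\dot u$ in $L^2(s,T;\mathcal H)$, $s\ge0$, whenever $(\dot u_\lambda)$ is bounded in this space. For $s>0$ the bound is given by Lemma 3.1.

Suppose now that $\dot u$, hence $\xi$, belongs to $L^2(0,T;\mathcal H)$. Give this space the equivalent scalar product $(f,g)_*=\int_0^Te^{-2Lt}\langle f,g\rangle\,dt$. Integrating (3.5) for the pair $Z_\lambda$, $Z$ yields $(\xi_\lambda-\xi,\xi_\lambda)_*\le0$. Consequently

$$\|\xi_\lambda\|_*\le\|\xi\|_*,\qquad\|\xi_\lambda-\xi\|_*^2\le(\xi-\xi_\lambda,\xi)_* .$$

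Recall that $\dot u_\lambda=-\xi_\lambda-w_\lambda$ and that $w_\lambda\to w$ uniformly. The first inequality bounds $\dot u_\lambda$, so $\xi_\lambda\rightharpoonup\xi$. The second then shows that the convergence is strong. •

**Remark 3.1** *One has $\dot u\in L^2(0,T;\mathcal H)$ if and only if $u_0\in\operatorname{dom}\phi$.* Indeed, by the last step of the proof, $\dot u$ lies in this space exactly when $(\dot u_\lambda)$ is bounded in it. Moreover

$$\phi_\lambda(u_0)=\phi_\lambda(u_\lambda(T))+\int_0^T\big(|\dot u_\lambda|^2+\langle w_\lambda,\dot u_\lambda\rangle\big)\,dt,$$

where $w_\lambda$ and $\phi_\lambda(u_\lambda(T))$ are bounded, by Lemma 3.1 and (3.4). So $(\dot u_\lambda)$ is bounded exactly when $\sup_\lambda\phi_\lambda(u_0)=\phi(u_0)$ is finite.

The other case does occur under (B3). Take $\mathcal H=\mathbb R$, $a=b=0$, $\Psi=0$, $u_0=0$, and $\phi(x)=1/x$ for $x>0$, $+\infty$ otherwise. Then $u(t)=(3t)^{1/3}$, whose derivative is not square integrable near $0$. Assertion (4.10) of [5] therefore needs the proviso made in Theorem 3.1.

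## 4 Asymptotic behaviour

We return to the smooth system (1.2), with the notation of Section 2, and add the conditions

**(A4)** $\Theta$ is convex;

**(CPP)** $b>0$ and $\alpha=a+b>0$.

Let $S$ be the set of minimizers of $\Theta$. We first recall a standard fact.

**Lemma 4.1** *Let $g:\mathcal H\to\mathbb R$ be bounded below and differentiable, with $\nabla g$ Lipschitz on bounded sets. If $(x_n)$ is bounded and $g(x_n)\to\inf g$, then $\nabla g(x_n)\to0$ strongly.*

**Proof:** The points $x_n$ and $x_n-\nabla g(x_n)$ lie in a ball on which $\nabla g$ has a Lipschitz constant $L\ge1$. Hence

$$\inf g\le g\big(x_n-\tfrac1L\nabla g(x_n)\big)\le g(x_n)-\tfrac1{2L}|\nabla g(x_n)|^2.\qquad\bullet$$

**Theorem 4.1** *Assume* (A1)-(A4) *and* (CPP), *and let $(u,y)$ solve* (1.2). *As $t\to+\infty$:*

**(r1)** *$E(t)\to b\inf\Theta$, $\ \Theta(u(t))\to\inf\Theta$ and $|\dot u(t)|\to0$.*

*If moreover $S\ne\emptyset$, then:*

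**(r2)** *$u$, $y$ and $\dot y$ are bounded on $[0,+\infty[$;*

**(r3)** *the functions $E-b\inf\Theta$, $\ \Theta(u)-\inf\Theta$ and $|\dot u|^2$ belong to $L^1(0,+\infty)$ and are $o(1/t)$;*

**(r4)** *$u(t)$ converges weakly to a point of $S$ in each of the following cases:*

- (i1) *$S$ has a single element;*
- (i2) *$\nabla\Phi$ or $\nabla\Psi$ is sequentially weak-to-weak continuous;*
- (i3) *$\Psi$ is convex.*

**Proof:** Adding a constant to $\Psi$, we may suppose $\inf\Theta=0$. For any $q\in\mathcal H$, set

$$W_q=h(q)-h(u)+\langle z,u-q\rangle+\frac2\alpha E .$$

Since $z=\nabla h(u)+\dot u$, $\Phi$ is convex and $E\ge\frac12|\dot u|^2$,

$$W_q\ge\frac\alpha2|u-q|^2+\langle\dot u,u-q\rangle+\frac1\alpha|\dot u|^2\ge\frac\alpha4|u-q|^2. \tag{4.1}$$

By (2.1), (2.3) and the convexity of $\Theta$, almost everywhere

$$\dot W_q=|\dot u|^2-b\langle\nabla\Theta(u),u-q\rangle+\frac2\alpha\dot E\le-|\dot u|^2-b\Theta(u)+b\Theta(q)\le b\Theta(q)-E. \tag{4.2}$$

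Integrating, we obtain

$$\frac\alpha4|u(t)-q|^2+\int_0^tE(\tau)\,d\tau\le W_q(0)+tb\,\Theta(q). \tag{4.3}$$

**(r1)** Since $E$ is nonincreasing, the integral in (4.3) is at least $tE(t)$. Hence $\lim E\le b\Theta(q)$ for every $q$, and $E\to0$. The two nonnegative terms of $E$ tend to $0$ as well.

**(r2)** Take $q\in S$, so that $\Theta(q)=0$. Then (4.3) bounds $u$. As $\dot u$ is bounded, so are $y=-\frac1b(\dot u+\nabla\Phi(u)+au)$ and $\dot y=\dot u+\nabla\Theta(u)$.

**(r3)** With the same $q$, (4.3) gives $E\in L^1(0,+\infty)$. Then $tE(t)\le2\int_{t/2}^tE\to0$. Both properties pass to the two terms of $E$.

**(r4)** The trajectory is bounded. Its weak sequential cluster points lie in $S$, by (r1) and the weak lower semicontinuity of $\Theta$. It remains to show that there is only one, which is clear in case (i1).

In the other cases, let $x_n=u(t_n)\rightharpoonup p$ with $t_n\to+\infty$. Note that $\nabla\Phi(p)+\nabla\Psi(p)=0$. We claim that

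$$\nabla\Phi(x_n)\rightharpoonup\nabla\Phi(p). \tag{4.4}$$

(i2) By Lemma 4.1 applied to $\Theta$, we have $\nabla\Phi(x_n)+\nabla\Psi(x_n)\to0$. So the weak continuity of either gradient gives (4.4).

(i3) The convex functions $g=\Phi-\langle\nabla\Phi(p),\cdot\rangle$ and $\Theta-g=\Psi-\langle\nabla\Psi(p),\cdot\rangle$ are both minimal at $p$. Hence $0\le g(x_n)-g(p)\le\Theta(x_n)-\Theta(p)\to0$, and Lemma 4.1 applied to $g$ gives (4.4).

Since $\dot u\to0$, (4.4) and (2.1) show that $z(t_n)\rightharpoonup\nabla h(p)$.

Now let $p,q\in S$ be two cluster points. By (4.1) and (4.2), $W_p$ and $W_q$ are nonnegative and nonincreasing. Therefore

$$\langle z(t),q-p\rangle=W_p(t)-W_q(t)+h(q)-h(p)$$

has a limit as $t\to+\infty$. Computing it along the two corresponding sequences of times gives $\langle\nabla h(p),q-p\rangle=\langle\nabla h(q),q-p\rangle$. By (2.2), $p=q$. •
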